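# How little noise does a relaxed threat model need? Optimal error under detection resilience

Claude

*Autonomous unpublished manuscript*

## Abstract

Detection resilience (DR) bounds membership inference by an adversary who knows the database but not the added record. We determine the least worst-case mean squared error with which any DR mechanism can release, once, a sum of an unrestricted number of records from the unit ball of $\mathbb R^d$. For $\varepsilon\le1/4$ and $\delta\le\varepsilon^2/9$, the optimum under $(\varepsilon,\delta)$-DR is $\Theta(\min\{d,\log(1/\delta)\}/\varepsilon)$, attained by multivariate Student noise. For fixed $\delta>0$ it is thus bounded in $d$, whereas Gaussian noise needs error $\Omega(\sqrt d)$. We also obtain sharp constants for a fixed target as $d\to\infty$. The optimum is asymptotic to $d/(8\varepsilon)$ for pure DR and to $c\sqrt d/\mu$, with $0.614<c<0.617$, for the Gaussian trade-off function. For fixed $\delta>0$ it converges to the value of a scalar problem. Finally, the advantage over Gaussian noise disappears on a second release with independent, identically distributed additive noise. Consequently, DR has no dimension-free composition theorem, even without adaptivity.

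## 1 Introduction

Differential privacy (DP) protects against an adversary who knows both databases under comparison. Kaissis et al. [1] study a Relaxed Threat Model (RTM), in which the adversary knows a database $D$ but not the record that may have been added to it. They express the resulting guarantee, $\lambda$-Detection Resilience ($\lambda$-DR), through a trade-off function $\lambda$. For the Gaussian Mechanism (GM) they find a "blessing of dimensionality". The adversary can only test the magnitude of the output, so a total noise variance of order $\sqrt d$ suffices where DP would call for order $d$.

Their bounds describe the best attack on a given noise distribution. They do not say how much noise the RTM itself requires. We answer this question for sums with bounded Euclidean sensitivity, the query underlying a step of DP-SGD.

**Contributions** (1) We show that spherically symmetric additive noise is optimal among all mechanisms for this query. (2) We determine the optimal $(\varepsilon,\delta)$-DR error up to absolute constants in every dimension, for $\varepsilon\le1/4$ and $\delta\le\varepsilon^2/9$. (3) For every fixed symmetric $\lambda$, we identify the limit of the optimal error as $d\to\infty$, which is finite exactly when $\lambda(0)<1$. (4) For a family of targets with infinite limit, including pure and Gaussian ones, we find the growth rate and its leading constant. (5) For two or more releases with i.i.d. additive noise and a fixed target with $0<\lambda(0)<1$, we show that the GM has the optimal order in high dimension. Proofs are in Section 7.

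## 2 Background

**Related work** The closest works are [1] and its precursor [2], which compute trade-off functions for standard noise distributions. Other analyses of weaker adversaries use randomness in the data [3] or limited knowledge of the population [4]. We are not aware of an earlier error lower bound for general DR mechanisms. Under DP with small $\delta$, the GM is asymptotically optimal among additive mechanisms in high dimension [5]. Student noise has been used for DP in [6, 7].

The idea of defeating a magnitude test with noise of uncertain power comes from signal detection [8] and covert communication. There, a jammer of random power circumvents the square-root law [9], and the jamming distribution has been optimised under a constraint on the total detection error [10]. We need to control the whole trade-off curve, including exponentially small error probabilities, and these produce the different growth rates below. One of our limits is the problem of non-negative DP noise, or "padding" [11]. We evaluate it using the truncated Laplace distribution of [12].

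**Trade-off functions** For distributions $P,Q$, let $T(P,Q)(\alpha)$ be the least Type-II error at Type-I error $\alpha$. We call $P,Q$ *$(\varepsilon,\delta)$-close* if every test $\phi$ with values in $[0,1]$ satisfies
$$\mathbb E_P\phi\le e^\varepsilon\,\mathbb E_Q\phi+\delta\quad\text{and}\quad \mathbb E_Q\phi\le e^\varepsilon\,\mathbb E_P\phi+\delta .$$
Throughout, $\lambda$ is a symmetric trade-off function, and its privacy profile is
$$\delta_\lambda(\varepsilon)=\sup_\alpha\{1-\lambda(\alpha)-e^\varepsilon\alpha\}.$$
The profile is continuous and non-increasing, with limit $1-\lambda(0)$. By the duality of [13], $T(P,Q)\ge\lambda$ if and only if $P,Q$ are $(\varepsilon,\delta_\lambda(\varepsilon))$-close for all $\varepsilon\ge0$.

The target "$(\varepsilon,\delta)$" means the trade-off function that expresses $(\varepsilon,\delta)$-closeness. The Gaussian target is $G_\mu=T(\mathcal N(0,1),\mathcal N(\mu,1))$. Logarithms are natural.

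## 3 Optimal error in the RTM

A database is a finite collection of records in the Euclidean unit ball of $\mathbb R^d$, and $q(D)$ is their sum. A mechanism $\mathcal M$ is any randomised map from databases to $\mathbb R^d$. Its *error* is
$$\sup_D\mathbb E\|\mathcal M(D)-q(D)\|^2 .$$
For sensitivity $\Delta$, all errors below are multiplied by $\Delta^2$.

**RTM security game** The adversary chooses $D$, observes $\mathcal M(D)$ or $\mathcal M(D\cup\{x\})$, and must decide which without being told $x$. In the Gaussian analysis of [1], it tests the distance of the output from $q(D)$. Since we allow arbitrary mechanisms, we also consider unrestricted tests against a record of random direction. Let $U$ be uniform on the unit sphere.

**Definition 1.** *A mechanism satisfies $\lambda$-DR in magnitude form if, for all $D$ and $\|x\|\le1$,*
$$T\big(\|\mathcal M(D)-q(D)\|,\ \|\mathcal M(D\cup\{x\})-q(D)\|\big)\ge\lambda .$$
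*It satisfies $\lambda$-DR in uniform form if $T(\mathcal M(D),\mathcal M(D\cup\{rU\}))\ge\lambda$ for all $D$ and $r\in[0,1]$.*

The choice does not affect the optimum.

**Lemma 1** (Additive noise suffices). *Suppose a mechanism with error $m<\infty$ satisfies either form of $\lambda$-DR. Then there is a spherically symmetric $Z$ with $\mathbb E\|Z\|^2\le m$ such that $q(D)+Z$ satisfies both forms.*

Write $m_d(\lambda)$, or $m_d(\varepsilon,\delta)$, for the infimal error. Let $S=\|Z\|^2$, and let $V$ be the first coordinate of $U$, independent of $S$. Then $\|Z+rU\|^2$ has the law of
$$S_r=S+r^2+2r\sqrt S\,V,$$
and therefore
$$m_d(\lambda)=\inf\{\mathbb ES:\ S\ge0,\ T(S,S_r)\ge\lambda\text{ for all }r\in[0,1]\}.\tag{1}$$
The record shifts the squared magnitude by $r^2$ and adds a fluctuation of size $\sqrt{S/d}$. Gaussian noise hides the shift inefficiently, because the standard deviation of its squared magnitude is only $\sqrt{2/d}$ times the mean.

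## 4 Lower bounds and matching mechanisms

**Every dimension** Our first result is non-asymptotic.

**Theorem 1.** *Let $d\ge1$, $\varepsilon>0$ and $0\le\delta<1$.*

*(i) If $\varepsilon\le d/4$, then $m_d(\varepsilon,0)\ge d/(8\varepsilon)$, and*
$$m_d(\varepsilon,\delta)\ge\min\Big\{\frac d{16\varepsilon},\ \frac1{2\varepsilon}\log\frac{1-e^{-\varepsilon/2}}\delta\Big\}.$$

*(ii) Put*
$$k=\max\big\{2,\lceil\min\{\log(1/\delta),d/8\}\rceil\big\},\quad b=k+\frac d2,\quad \tau_0=5+\frac{8k}\varepsilon,\quad R^2=\frac{2ek\tau_0}b .$$
*Student noise with density proportional to $(R^2+\|z\|^2)^{-b}$ satisfies $(\varepsilon,\delta)$-DR and has error at most $4e\tau_0$.*

*In particular, for $\varepsilon\le1/4$ and $\delta\le\varepsilon^2/9$,*
$$m_d(\varepsilon,\delta)=\Theta\big(\min\{d,\log(1/\delta)\}/\varepsilon\big)$$
*with absolute constants.*

**Bounded error** Define the cost of non-negative scalar DP noise by
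$$m_\infty(\lambda)=\inf\{\mathbb ES:\ S\ge0,\ T(S,S+t)\ge\lambda\text{ for all }t\in[0,1]\},$$
with $\inf\emptyset=\infty$.

**Theorem 2.** *For every fixed $\lambda$, we have $m_d(\lambda)\to m_\infty(\lambda)$ as $d\to\infty$. The limit is finite if and only if $\lambda(0)<1$. For $\varepsilon>0$ and $0<\delta<1/2$,*
$$A-2\le m_\infty(\varepsilon,\delta)\le A,\qquad A=\frac1\varepsilon\log\Big(1+\frac{e^\varepsilon-1}{2\delta}\Big).$$

**Unbounded error** For the following targets, the rate is determined by the tail of the privacy profile.

**Definition 2.** *For $0<a<1$ and $\kappa>0$, a target has type $(a,\kappa)$ if $-\log\delta_\lambda(\varepsilon)\sim(\varepsilon/\kappa)^{1/a}$ as $\varepsilon\to\infty$. It has type $(0,\kappa)$ if $\kappa>0$ is the smallest zero of $\delta_\lambda$.*

Thus $(\varepsilon,0)$ has type $(0,\varepsilon)$. The Gaussian profile satisfies $-\log\delta_{G_\mu}(\varepsilon)\sim\varepsilon^2/(2\mu^2)$, so $G_\mu$ has type $(1/2,\sqrt2\mu)$.

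Let $H(s,h)=h-2sh^2$. For $0\le a<1$, call $m>0$ *admissible* if some positive $J\in C^1[0,m]$ satisfies
$$H(s,-J'(s))\ge J(s)^a\qquad(0\le s\le m).\tag{2}$$
Let $c_a$ be the supremum of the admissible $m$.

**Theorem 3** (Sharp asymptotics). *We have $0<c_a<\infty$. For every fixed $\lambda$ of type $(a,\kappa)$, as $d\to\infty$,*
$$m_d(\lambda)\sim c_a\,\frac{d^{1-a}}\kappa .$$
*In particular,*
$$m_d(\varepsilon,0)\sim\frac d{8\varepsilon},\qquad m_d(G_\mu)\sim c\,\frac{\sqrt d}\mu,\qquad 0.614<c<0.617 .$$

The mechanisms behind Theorem 3 satisfy the target at every $\alpha$ in each sufficiently large dimension.

To interpret (2), suppose the density of $S$ has logarithmic slope $h$ in its lower tail, after rescaling. The shift lowers the log-density by $h$, while the fluctuation raises it by $2sh^2$. Neither effect can be ignored at this scale, and $H$ is their net contribution to the privacy loss.

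**Repeated releases** The new mechanisms hide the magnitude of the record but not its direction. Two releases allow the directions to be compared.

**Theorem 4.** *Suppose $N\ge2$ independent copies of $q+Z$ are released on the same database, where $Z$ has any distribution with $\mathbb E\|Z\|^2=m<\infty$. If the added record is $U$, a test that does not know $U$ has error probabilities*
$$\alpha+\beta\le\frac8d\Big(32\frac{m^2}{N^2}+8\frac mN+1\Big).$$
*Fix $\lambda$ with $0<\lambda(0)<1$. For all sufficiently large $d$, uniformly in $N\ge 2$, the least $m$ for which these releases jointly satisfy $\lambda$-DR in uniform form is $\Theta_\lambda(N\sqrt d)$. The GM attains this order.*

**Corollary 1.** *Fix $\varepsilon>0$ and $0<\delta<1$. The mechanism of Theorem 1 satisfies $(\varepsilon,\delta)$-DR in every dimension, but two independent releases admit a test with $\alpha+\beta=O_{\varepsilon,\delta}(1/d)$.*

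For mechanisms other than the GM, [1, Section 4] composes the single-release test statistics by taking products. That rule would keep $\alpha+\beta$ bounded away from zero here, so it does not bound all RTM adversaries for general noise. The Gaussian composition result [1, Lemma 8] averages the outputs before testing and is unaffected.

## 5 Comparison with Gaussian noise

The table lists errors for a fixed target as $d\to\infty$.

| Target | Gaussian Mechanism | Optimal mechanism |
|---|---|---|
| $(\varepsilon,\delta)$, $\varepsilon>0$, $0<\delta<1/2$ | $\Theta(\sqrt d)$ | limit in $[A-2,A]$ |
| $G_\mu$ | $0.707\sqrt d/\mu$, with the calibration of [1] | $\sim c\sqrt d/\mu$, $\ 0.614<c<0.617$ |
| $(\varepsilon,0)$ | not attainable | $\sim d/(8\varepsilon)$ |

In the first row, the Gaussian lower bound is Chebyshev's inequality: $S_1$ has mean $m+1$, and both $S$ and $S_1$ have variance $O((m^2+m)/d)$. The upper bound is the last step of the proof of Theorem 4 with $N=1$. At $(1,10^{-5})$, the optimal error summed over all coordinates converges to a number between $9.36$ and $11.37$.

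The second row uses $\sigma^2=1/(\mu\sqrt{2d})$ from [1, Eq. (59)], which gives $G_\mu$ as a pointwise limit. The optimal mechanism has about $13\%$ less error while satisfying the entire curve, and no mechanism saves more asymptotically. In the last row, the Gaussian likelihood ratio is unbounded.

## 6 Conclusion

For a single release, the blessing of dimensionality can be strengthened to an error bounded in the dimension exactly when the target has $\lambda(0)<1$. For Gaussian and pure targets, the $\sqrt d$ and $d$ rates are unavoidable, with the constants of Theorem 3.

Our results have three limitations. First, the lower bounds concern worst-case error over databases of unrestricted size. Second, Theorem 4 covers i.i.d. additive noise and leaves correlated releases open. Third, the guarantees depend on the adversary not knowing the record's direction. An adversary who knows a unit record can project onto it and faces noise variance only $m/d$. Any spherically symmetric noise with $m=o(d)$, including the GM as calibrated above, therefore gives asymptotically no protection against that adversary.

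## 7 Supplementary Material

### 7.1 Preliminaries

Put $\xi=\sqrt d\,V$. Its odd moments vanish, and
$$\mathbb E\xi^{2j}=(2j-1)!!\prod_{i<j}(1+2i/d)^{-1}.$$
The product lies between $e^{-j(j-1)/d}$ and $1$. Expand the exponential and apply Jensen's inequality to a Poisson index $j$ of mean $y^2/2$. This gives
$$\frac{y^2}2-\frac{y^4}{4d}\le\log\mathbb Ee^{y\xi}\le\frac{y^2}2 .\tag{3}$$

To check closeness of two distributions on a Euclidean space, it suffices to use continuous tests, since these are dense among all tests in $L^1(P+Q)$. In particular, closeness is preserved under weak limits.

### 7.2 Proofs

**Lemma 1** (Additive noise suffices).

*Proof.* We use an averaging argument in the spirit of the Hunt–Stein theorem. Either form of DR implies the closeness inequalities for magnitude tests when the added record is $rU$. We use only this consequence.

Let $x_1,x_2,\dots$ be independent records with uniform direction and independent length uniform on $[0,1]$. Put $D_n=\{x_1,\dots,x_n\}$ and $E_n=\mathcal M(D_n)-q(D_n)$. Choose $n$ uniformly from $\{1,\dots,n_0\}$. By tightness, $(E_n,x_n)$ converges in law along a subsequence $n_0\to\infty$ to some $(Z,x)$, with $\mathbb E\|Z\|^2\le m$.

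Let $u,v$ be bounded and continuous, with $\mathbb Ev(x)=0$. For fixed $n$, exchangeability gives
$$\mathbb E[u(E_n)v(x_n)]=\mathbb E\Big[u(E_n)\frac1n\sum_{i\le n}v(x_i)\Big]=O(n^{-1/2}).$$
Hence $Z$ and $x$ are independent. Moreover, the laws of $E_{n-1}$ and $E_n$ differ by at most $1/n_0$ in total variation.

Let $\phi$ be a continuous radial test and $w$ a continuous probability density on $[0,1]$. Apply the DR inequalities at $D_{n-1}$ and average the length of $x_n$ against $w$. Since $\mathcal M(D_n)-q(D_{n-1})=E_n+x_n$, we get
$$\mathbb E\phi(E_{n-1})\le e^\varepsilon\,\mathbb E[w(\|x_n\|)\phi(E_n+x_n)]+\delta_\lambda(\varepsilon),$$
and the same inequality with the two expectations exchanged. Pass to the limit, and then let $w$ concentrate at $r$. This yields $T(\|Z\|,\|Z+rU\|)\ge\lambda$.

Applying an independent uniform orthogonal map to $Z$ changes neither law, so we may assume that $Z$ is spherically symmetric. The law of $\|Z+x\|$ then depends only on $\|x\|$, which gives the magnitude form. Both $Z$ and $Z+rU$ are spherically symmetric, so the magnitude is sufficient for this pair, which gives the uniform form. $\square$

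**Theorem 1** (Every dimension).

*Proof of (i).* Let $S$ be feasible in (1), with mean $m$. Put $\Lambda=\mathbb Ee^{-2\varepsilon S}\ge e^{-2\varepsilon m}$. By (3) and Jensen's inequality,
$$\mathbb Ee^{-2\varepsilon S_1}\le e^{-2\varepsilon}\,\mathbb Ee^{-2\varepsilon(1-4\varepsilon/d)S}\le e^{-2\varepsilon}\Lambda^{1-4\varepsilon/d}\le\Lambda\, e^{-2\varepsilon+8\varepsilon^2m/d}.$$
The test $t\mapsto e^{-2\varepsilon t}$ therefore forces
$$\delta\ge\Lambda\big(1-e^{-\varepsilon+8\varepsilon^2m/d}\big).$$
For $\delta=0$, this gives $m\ge d/(8\varepsilon)$. In general, either $m>d/(16\varepsilon)$ or $\delta\ge e^{-2\varepsilon m}(1-e^{-\varepsilon/2})$.

*Proof of (ii).* The noise has the law of $R\,\mathcal N(0,I_d)/\sqrt{\chi^2_{2k}}$, with independent numerator and denominator. Its error is $R^2d/(2k-2)\le4e\tau_0$.

Fix $z$, and put $t=\|z\|^2$ and $\tau=R^2+t$. Suppose $\tau\ge\tau_0$. Let $\zeta$ be the larger root of $(\zeta-t)(\zeta-r^2)=R^2\zeta$. The left side does not exceed the right side at $\zeta=\tau$, so
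$$0\le\zeta-\tau=\frac{R^2r^2}{\zeta-r^2}\le\frac{R^2}{\tau-1}.$$
With $\rho=r\sqrt t/\zeta$, we have $\rho^2\le1/\tau$ and
$$R^2+t+r^2+2r\sqrt t\,V=\zeta(1+2\rho V+\rho^2).$$
The likelihood ratio of $Z+rU$ to $Z$ at $z$ is consequently
$$L=\Big(\frac\tau\zeta\Big)^b\,\mathbb E(1+2\rho V+\rho^2)^{-b}=\Big(\frac\tau\zeta\Big)^b\sum_{j\ge0}\frac{(b)_j(k+1)_j}{(d/2)_j\,j!}\rho^{2j},$$
where $(\cdot)_j$ is the rising factorial. The series follows from Pizzetti's formula for spherical means of analytic functions,
$$\mathbb Eg(y+\rho U)=\sum_j\frac{\rho^{2j}\,(\nabla^2)^jg(y)}{4^j\,j!\,(d/2)_j},$$
together with $\nabla^2\|y\|^{-2b}=4b(b+1-d/2)\|y\|^{-2b-2}$. It extends from small $\rho$ to all $\rho<1$ by analyticity.

Since $k\le2d$, we have $(b)_j/(d/2)_j\le5^j$. The series thus lies between $1$ and $(1-5/\tau)^{-(k+1)}$. Using $k\ge2$, we obtain
$$-\varepsilon\le-\frac{bR^2}{\tau(\tau-1)}\le\log L\le\frac{5(k+1)}{\tau-5}\le\varepsilon .$$

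It remains to bound the probability of the set $\{\tau<\tau_0\}$. If $k\ge d/8$, then $b\le5k<2ek$, so $R^2>\tau_0$ and the set is empty. Otherwise $k\ge\log(1/\delta)$. The variable $R^2/(R^2+\|Z\|^2)$ has law $\mathrm{Beta}(k,d/2)$, with $k$-th moment $(k)_k/(b)_k\le(2k/b)^k$. By Markov's inequality, it exceeds $R^2/\tau_0=2ek/b$ with probability at most $e^{-k}\le\delta$.

The exceptional set is a centred ball, and the density is radially decreasing. By Anderson's inequality [14], a shift cannot increase the probability of this ball. Both closeness inequalities follow.

Finally, $\varepsilon\le1/4$ and $\delta\le\varepsilon^2/9$ imply $1-e^{-\varepsilon/2}\ge\varepsilon/3\ge\sqrt\delta$. Parts (i) and (ii) then match up to absolute constants. $\square$

**Theorem 2** (Bounded error).

*Proof. Lower bound.* Suppose feasible variables in (1) have bounded means along a sequence $d\to\infty$. A subsequence converges in law to some $S$. Since $\mathbb E(\sqrt S\,V)^2=O(1/d)$ along this sequence, the corresponding $S_r$ converge to $S+r^2$. Preservation of closeness and Fatou's lemma give $\liminf m_d\ge m_\infty$.

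*Finiteness.* Suppose $S$ is feasible for $m_\infty$, and let $s_0$ be the minimum of its support. The interval $[s_0,s_0+1)$ has positive probability under $S$ and zero probability under $S+1$. Hence $\delta_*:=1-\lambda(0)>0$.

Conversely, suppose $\delta_*>0$. The uniform distribution on $[0,2/\delta_*]$ is $(0,\delta_*/2)$-close to its shifts by $t\le1$, so it is feasible.

*Upper bound.* Take a feasible $S$ of finite mean, and let $0<\eta<1$. Add independent uniform noise on $[0,\eta]$. Then, with probability $\eta$, replace the result by a draw from the uniform distribution on $[0,2/\delta_*]$. The new variable $\tilde S$ has a density, and its mean tends to $\mathbb ES$ as $\eta\to0$. It is $(\varepsilon,\delta_\lambda(\varepsilon)-\eta\delta_*/2)$-close to its shifts for every $\varepsilon$.

We claim that $\mathrm{TV}(\tilde S_r,\tilde S+r^2)\to0$ as $d\to\infty$, uniformly in $r$. For a continuous density with compact support in $(0,\infty)$, this holds because $s\mapsto s+2rv\sqrt s$ tends to the identity in $C^1$ on the support as $v\to0$, and $V\to0$ in probability. The general case follows by $L^1$ approximation, since Markov kernels contract total variation.

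Choose $\varepsilon_0$ with $\delta_\lambda(\varepsilon_0)\le\delta_*+\eta\delta_*/4$. For large $d$, the pair $\tilde S,\tilde S_r$ is $(\varepsilon,\delta_\lambda(\varepsilon)-\eta\delta_*/4)$-close for all $\varepsilon\le\varepsilon_0$ and all $r$. In particular it is $(\varepsilon_0,\delta_*)$-close, which covers all larger $\varepsilon$. Thus $\limsup m_d\le m_\infty$.

*Explicit bounds.* The density proportional to $e^{-\varepsilon|s-A|}$ on $[0,2A]$ is $(\varepsilon,\delta)$-close to its shifts by at most $1$ [12]. Its mean is $A$, so $m_\infty\le A$. Its survival function $\bar F_0$ satisfies $\bar F_0(A)=1/2$ and
$$1-\bar F_0(s)=\delta\,\frac{e^{\varepsilon s}-1}{e^\varepsilon-1}\quad(0\le s\le A),\qquad \bar F_0(s+1)=e^{-\varepsilon}(\bar F_0(s)-\delta)_+\quad(s\ge A).$$
For any feasible $S$, put $\bar F(j)=\Pr(S\ge j)$. Threshold tests give
$$1-\bar F(j+1)\le e^\varepsilon(1-\bar F(j))+\delta,\qquad \bar F(j+1)\ge e^{-\varepsilon}(\bar F(j)-\delta)_+ .$$
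By induction, the first inequality gives $\bar F(j)\ge\bar F_0(j)$ for integers $j\le A$. The second then gives $\bar F(\lfloor A\rfloor+j)\ge\bar F_0(A+j)$ for $j\ge0$. Hence $\bar F(j)\ge\bar F_0(j+1)$ for all $j$, and
$$\mathbb ES\ge\sum_{j\ge2}\bar F_0(j)\ge A-2.\qquad\square$$

The proof of Theorem 3 needs two lemmata. For fixed $a\in[0,1)$ and $\kappa'>0$, put
$$K=\kappa'd^a,\qquad M=d/K .$$
Thus $M\to\infty$, $K=o(d)$, and $K$ is bounded away from zero.

**Lemma 2** (Local privacy loss). *Let $I$ be $C^1$ near a compact interval in $[0,\infty)$, and let $s$ lie in that interval. Let $X$ be a function of $V$ with*
$$|X+r^2+2r\sqrt{Ms}\,V|\le4|V|.\tag{4}$$
*Then, uniformly in $s$, $r\in[0,1]$ and $X$,*
$$\log\mathbb Ee^{dI(s)-dI(s+X/M)}=-K\big(r^2H(s,-I'(s))+o(1)\big).$$

*Proof.* Put $h=-I'(s)$ and $y=-2rh\sqrt{Ks}$. We have $|X|/M=O(M^{-1/2})$ deterministically. By uniform continuity of $I'$, the exponent is $KX(h+o(1))$. It therefore differs from $-Kr^2h+y\xi$ by at most $\omega(K+\sqrt K|\xi|)$, where $\omega\to0$ is deterministic and uniform.

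The function $\Gamma(u)=\log\mathbb Ee^{y\xi+u\sqrt K|\xi|}$ is convex and increasing. By (3),
$$0\le\Gamma(0)=2r^2sh^2K+o(K),\qquad \Gamma(1)\le\log2+\tfrac12(|y|+\sqrt K)^2=O(K).$$
Convexity gives $|\Gamma(\pm\omega)-\Gamma(0)|\le\omega\Gamma(1)=o(K)$, which proves the claim. $\square$

**Lemma 3** (Noise profile). *Let $m>c_a$ and $\eta>0$. Choose $p\ge2$ with $(p-1)(1-a)>2a$. There is a $C^1$ function $I$ on $(0,\infty)$, with $h=-I'$, such that:*

1. *$I$ decreases strictly on $(0,m]$, increases strictly on $[m,\infty)$, and equals $|s-m|^p$ near $m$;*
2. *$h(s)=1/(2s)$ on some interval $(0,s_0]$, and $h(s)=-\gamma/s$ for large $s$, where $\gamma>0$;*
3. *$|H(s,h(s))|\le(1+\eta)I(s)^a$ everywhere, with $0^0=1$.*

*Proof.* Our choice of $p$ implies $p-1>ap$. Set $I=|s-m|^p$ on an interval $[m_0,m_1]$ with $c_a<m_0<m<m_1$. Take it so short that $|H(s,h(s))|\le I(s)^a$ on it and $h(m_0)<1/(4m_0)$. For $s>m_1$, put $h(s)=m_1h(m_1)/s$. There $|H|$ decreases and $I$ increases, so property 3 persists.

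Next we extend $I$ leftwards to a point $s_1>0$ with
$$8s_1I(s_1)^a\ge1,\qquad 0<h(s_1)\le\frac1{4s_1}.\tag{5}$$
If $a=0$, take $s_1=m_0$. This works because $c_0=1/8$, as verified at the start of the next proof.

If $a>0$, solve the equation
$$-J'=\frac{2J^a}{1+\sqrt{1-8sJ^a}},\qquad J(m_0)^a=H(m_0,h(m_0)),$$
leftwards from $m_0$. The right side is the smaller root of $H(s,\cdot)=J^a$. Hence $J'(m_0)=I'(m_0)$, and also $0<J(m_0)\le I(m_0)$.

Since $0<-J'\le2J^a$, the solution stays bounded. It continues until $s=0$ or until $8sJ^a=1$, and it is $C^1$ up to that endpoint. Reaching $0$ would make $m_0>c_a$ admissible, so it stops at some $s_1>0$. On $[s_1,m_0]$, set $I=J+I(m_0)-J(m_0)\ge J$. Property 3 and (5) hold.

Finally, let $s_0=s_1/(1+\eta)$. On $[s_0,s_1]$, interpolate $2sh(s)$ linearly between $1$ at $s_0$ and its existing value at $s_1$. On this interval,
$$0\le H(s,h(s))\le\frac1{8s}\le(1+\eta)I(s)^a .$$
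On $(0,s_0]$, put $h=1/(2s)$, so that $H=0$. $\square$

**Theorem 3** (Sharp asymptotics).

*Proof. Basic properties of $c_a$.* Any solution of (2) satisfies $-J'\ge J^a$ and $J^a\le\max_hH(s,h)=1/(8s)$.

For $a=0$, this gives $m\le1/8$. The function $J=1-2s$ is a solution on $[0,1/8]$, so $c_0=1/8$. The same function shows that $c_a\ge1/8$ for all $a$. For $a>0$, the inequalities $J(m/2)^{1-a}\ge(1-a)m/2$ and $J(m/2)^a\le1/(4m)$ bound $m$ from above.

*Lower bound.* For $a=0$, use Theorem 1(i). For $a>0$, we use a touching argument, as in comparison principles for viscosity solutions [15]. Fix an admissible $m$ with its function $J$, and extend $J$ to a $C^1$ function on $\mathbb R$. Take $\kappa'>\kappa$.

Suppose that, for infinitely many $d$, some feasible $S$ has $\mathbb ES\le m_1M$, where $m_1<m$ is fixed. Let $F$ be its distribution function, and choose $m_1<m_2<m_3<m$. Let $s_d$ maximise the upper semicontinuous function $F(Ms)e^{dJ(s)}$ on $[0,m]$.

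By Markov's inequality, the maximum is at least $(1-m_1/m_2)e^{dJ(m_2)}$. As $J$ is strictly decreasing, this exceeds $e^{dJ(m_3)}>1$ for large $d$. Writing $t=Ms_d$, we obtain
$$s_d<m_3,\qquad F(t)\ge e^{-dJ(s_d)}.$$
Maximality also gives
$$F(t+x)\le F(t)\,e^{dJ(s_d)-dJ(s_d+x/M)}\qquad\text{whenever }t+x\le mM.\tag{6}$$

Now $S_1=(\sqrt S+V)^2+1-V^2$. Thus $S_1\le t$ implies $t-1+V^2\ge0$ and $\sqrt S\le\sqrt{t-1+V^2}-V$. Squaring, and using $|\sqrt{t-1+V^2}-\sqrt t|\le1$, gives
$$S\le t+X,\qquad X=-1-2\sqrt t\,V+4|V|.$$
This $X$ satisfies (4) with $r=1$, and $t+X\le mM$ for large $d$. By independence of $S$ and $V$, (6), Lemma 2 and (2),
$$\Pr(S_1\le t)\le\mathbb EF(t+X)\le F(t)\,e^{-K(J(s_d)^a-o(1))}=\tfrac12F(t)\,e^{-\varepsilon_d},$$
where the last equality defines $\varepsilon_d$. Since $J\ge J(m)>0$, we have
$$\varepsilon_d=(1+o(1))\,\kappa'\,(dJ(s_d))^a\to\infty .$$
The threshold test at $t$ forces $\delta_\lambda(\varepsilon_d)\ge F(t)/2\ge e^{-dJ(s_d)}/2$. But the type of $\lambda$ gives
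$$-\log\delta_\lambda(\varepsilon_d)=(1+o(1))(\kappa'/\kappa)^{1/a}\,dJ(s_d),$$
a contradiction. Let $m_1$ and $m$ approach $c_a$, and let $\kappa'\downarrow\kappa$.

*Upper bound: construction.* Fix $m>c_a$ and $\eta>0$, and take $I$ from Lemma 3. Put $\kappa'=\kappa/(1+3\eta)$ and $\kappa''=(1+2\eta)\kappa'<\kappa$. For large $d$, give $S$ the density
$$f(t)\propto t^{-1}e^{-dI(t/M)},\qquad t>0,$$
and put $Y=dI(S/M)$. The function $I$ has a unique minimum of order $p$ at $m$ and grows logarithmically at both ends. Laplace's method therefore gives
$$\mathbb ES/M\to m,\qquad \mathbb Ee^{uY}\to(1-u)^{-1/p}\quad(0<u<1).\tag{7}$$

*Upper bound: the likelihood ratio.* Let $L_r(t)$ be the likelihood ratio of $S_r$ to $S$, and write $s=t/M$. We show that
$$|\log L_r(t)|\le(1+2\eta)K\,I(s)^a+o(1)=\kappa''(dI(s))^a+o(1),\tag{8}$$
uniformly in $t$ and $r$.

For $s\le s_0$ we have $f(t)\propto t^{d/2-1}$, so $Z$ has constant density on the ball of radius $\sqrt{Ms_0}$. Hence $L_r=1$ for $s\le s_0/2$, once $d$ is large.

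For $s>s_0/2$ we have $t>1$. The event $S_r\le t$ is then exactly $S\le t+X$, where
$$t+X=\big(\sqrt{t-r^2+r^2V^2}-rV\big)^2 .$$
This $X$ satisfies (4), and so $|X|\le1+6\sqrt t\,|V|$. Differentiating in $t$ gives
$$L_r(t)=\mathbb E\Big[\Big(1-\frac{rV}{\sqrt{t-r^2+r^2V^2}}\Big)\frac{f(t+X)}{f(t)}\Big]=(1+o(1))\,\mathbb Ee^{dI(s)-dI(s+X/M)},\tag{9}$$
uniformly. On a compact range of $s$ that avoids $m$, the function $I$ is bounded away from zero. There, (8) follows from Lemma 2 and property 3.

Two ranges remain: $s$ near $m$, and $s$ large. Let $\bar h$ bound $|h|$ between $s$ and all possible values of $s+X/M$. The exponent in (9) has absolute value at most $K\bar h+6\bar h\sqrt{Ks}\,|\xi|$.

For $y\ge0$, we have $\log\mathbb Ee^{y|\xi|}\le2y+y^2$. This follows from (3) when $y\ge1$, and by convexity in $y$ when $y\le1$. Jensen's inequality gives $\log\mathbb Ee^{-y|\xi|}\ge-y$. Since $K$ is bounded away from zero,
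$$|\log L_r(t)|\le CK(\bar h+\sqrt s\,\bar h+s\bar h^2)+o(1).$$

For large $s$, we may take $\bar h=2\gamma/s$. The main term is then $O(K/\sqrt s)$, which is at most $KI(s)^a$ beyond a fixed threshold.

Near $m$, we may take $\bar h=O(|s-m|^{p-1}+M^{-(p-1)/2})$. Our choice of $p$ ensures $KM^{-(p-1)/2}\to0$, so
$$|\log L_r(t)|\le C'K|s-m|^{p-1}+o(1).\tag{10}$$
Because $p-1>ap$, this implies (8) on a sufficiently small fixed neighbourhood of $m$.

*Upper bound: the entire trade-off curve.* By (7), $Y$ is tight, so $|S/M-m|=O_P(d^{-1/p})$. Since $p-1>ap$, (10) shows that $\sup_r|\log L_r(S)|\to0$ in probability. Therefore
$$\sup_r\mathrm{TV}(S,S_r)=\sup_r\mathbb E(1-L_r(S))_+\to0.\tag{11}$$

Suppose $a=0$, and choose $\varepsilon_0\in(\kappa'',\kappa)$. By (8), the pair is $(\varepsilon_0,0)$-close for large $d$. For $\varepsilon\le\varepsilon_0$, use (11) and $\delta_\lambda(\varepsilon_0)>0$.

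Suppose $a>0$. The pair is $(\varepsilon,\delta)$-close with
$$\delta=\mathbb E\big[\max\{1,L_r(S)\}\,\mathbf 1\{|\log L_r(S)|>\varepsilon\}\big].$$
By (8), $|\log L_r(S)|\le\kappa''Y^a+1$ for large $d$. As $a<1$, (7) and Markov's inequality give, for every $u\in(0,1)$ and all $\varepsilon\ge1$,
$$\delta\le C_u\exp\Big(-u\Big(\frac{\varepsilon-1}{\kappa''}\Big)^{1/a}\Big),$$
with $C_u$ independent of $r$ and of large $d$. Choose $u>(\kappa''/\kappa)^{1/a}$. The right side is then at most $\delta_\lambda(\varepsilon)$ for all $\varepsilon$ beyond some fixed $\varepsilon_0$. For $\varepsilon\le\varepsilon_0$, again use (11) and $\delta_\lambda(\varepsilon_0)>0$.

In both cases $S$ is feasible for all large $d$, and $\mathbb ES\sim(1+3\eta)\,m\,d^{1-a}/\kappa$. Let $\eta\downarrow0$ and $m\downarrow c_a$.

*The Gaussian constant.* We must bound $c=c_{1/2}/\sqrt2$. Parametrise a solution of (2) by $z=1/2-\sqrt{2J}<1/2$. Put $g=s/\sqrt2$ and $y=dg/dz>0$. Then (2) becomes
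$$y(1-y)\ge(1-2z)g.\tag{12}$$
Thus $c$ is the supremum of the values reached, at $z<1/2$, by $C^1$ functions $g$ that start at $g=0$, have $y>0$ and satisfy (12).

For the cubic $g=\frac14+\frac z2+\frac{uz^2}2+\frac{vz^3}3$, direct expansion gives
$$y(1-y)-(1-2z)g=z^2\Big[\Big(1-\frac u2-u^2\Big)+\Big(u-\frac v3-2uv\Big)z+\Big(\frac{2v}3-v^2\Big)z^2\Big].$$

For the lower bound, use $(u,v)=(0,0)$ on $[-1/2,0]$ and $(u,v)=(0.78,0.41)$ on $[0,1/2)$. The resulting function is $C^1$ and starts at zero. It satisfies (12), because all coefficients in the bracket are non-negative. Hence
$$c\ge\frac12+\frac{0.78}8+\frac{0.41}{24}>0.614 .$$

For the upper bound, let $\bar g$ be the cubic with $(u,v)=(0.79,0.42)$, and let $\bar y=\bar g'$. Its bracket is convex, negative at $0$ and zero at $1/2$. So $\bar y(1-\bar y)\le(1-2z)\bar g$ and $\bar y\ge1/2$ on $[0,1/2]$.

Any solution of (12) has $g\le1/4=\bar g(0)$ for $z\le0$. At a point of $[0,1/2)$ where $g>\bar g$, we have $y(1-y)>\bar y(1-\bar y)$, and hence $y<\bar y$. The difference $g-\bar g$ therefore cannot become positive. Consequently $c\le\bar g(1/2)=0.61625$. $\square$

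**Theorem 4 and Corollary 1** (Repeated releases).

*Proof.* Let $\Sigma$ be the covariance of $Z$. Let $\Pi$ project onto eigenvectors for its $\lceil d/2\rceil$ smallest eigenvalues. These eigenvalues are at most $2m/d$, so $\mathrm{tr}(\Pi\Sigma\Pi)^2\le2m^2/d$, where the square is a matrix square.

For outputs $\theta_1,\dots,\theta_N$, put $y_i=\Pi(\theta_i-q(D)-\mathbb EZ)$. We use the off-diagonal statistic familiar from high-dimensional mean testing [16]:
$$W=\frac1{N(N-1)}\sum_{i\ne j}\langle y_i,y_j\rangle .$$
Without the record, $W$ has mean zero and variance
$$\frac{2\,\mathrm{tr}\big[(\Pi\Sigma\Pi)^2\big]}{N(N-1)}\le\frac{8m^2}{dN^2}.$$
With the record, $W$ gains the terms $\|\Pi U\|^2$ and $\frac2N\sum_i\langle\Pi U,Z_i-\mathbb EZ\rangle$, and the three terms are uncorrelated. The first new term has mean at least $1/2$ and, by the beta variance formula, variance at most $1/(2d)$. The second has mean zero and variance at most $4m/(dN)$. Chebyshev's inequality at threshold $1/4$ gives the stated bound on $\alpha+\beta$.

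If $\lambda(0)>0$, then $\min_\alpha(\alpha+\lambda(\alpha))>0$. Hence joint $\lambda$-DR requires $m=\Omega_\lambda(N\sqrt d)$ for large $d$.

Conversely, take Gaussian noise of variance $\sigma^2=m/d$ per coordinate. Let $P$ and $Q_r$ be the joint laws without and with the record $rU$, and let $U'$ be an independent copy of $U$. By (3),
$$1+\chi^2(Q_r\|P)=\mathbb Ee^{Nr^2\langle U,U'\rangle/\sigma^2}\le e^{N^2d/(2m^2)}.$$
For $m=C_\lambda N\sqrt d$ with $C_\lambda$ large, the total variation distance is thus at most $1-\lambda(0)$. This implies $\lambda$-DR.

For the corollary, Theorem 1 gives $m=O_{\varepsilon,\delta}(1)$ in every dimension. Apply the bound on $\alpha+\beta$ with $N=2$. $\square$
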